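\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\olog}{\overline{\log}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}
\title{Optimal Misalignment Exponents of Adaptive Beam Training for MmWave Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beam training aligns a millimeter wave link by spending a fixed number of pilot symbols on the $L$ beams of a codebook. Tang, Wang, Wang and Song proved that successive rejects has a misalignment exponent of at least $1/(4\olog(L)H)$, where $H$ measures the hardness of the channel. We give an algorithm with a strictly better guarantee for every channel and every codebook with $L\geq4$. For a single path and the DFT codebook it replaces $4\olog(L)$ by $6+o(1)$, and the constant $6$ is optimal. For that model we further determine, up to a factor $1+o(1)$ as $L$ grows, every exponent that can be guaranteed as a function of the SNR and of the offset of the path from the beam grid. In particular, one algorithm can be optimal at all SNRs and offsets simultaneously if and only if the dynamic range of the SNR is at most $(4/\pi^2+o(1))L$.
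\end{abstract}

\begin{IEEEkeywords}
Millimeter wave communication, beam training, misalignment exponent, best arm identification
\end{IEEEkeywords}

\section{Introduction}
Millimeter wave (mmWave) links make up for their path loss with large arrays and narrow beams, so a receiver must find the right beam before it can receive data. With one RF chain it listens on one beam at a time. Beam training divides $N$ pilot symbols among the $L$ beams of a codebook and then names the beam that appears strongest. The probability of naming a wrong beam decays exponentially in $N$. The rate of this decay, the misalignment exponent, sets the overhead needed for high reliability.

Liu \emph{et al.} \cite{liu} computed the exponents of exhaustive and hierarchical search. Tang \emph{et al.} \cite[Prop.~1]{tang} applied successive rejects (SR) \cite{abm} and obtained the exponent $1/(4\olog(L)H)$, where $\olog(L)\approx\ln L$ and $H$ is defined in \eqref{H}. Later, a two-stage search was optimized for ideal beams, of which exactly one receives the signal \cite{otss}, and a Bayesian rule for deactivating beams was proposed in \cite{idbs}. Unimodal search \cite{ub3} has no logarithm in its exponent, but it relies on gaps between neighboring beams, and these can vanish in the sidelobes.

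More is known about the underlying bandit problem with arbitrary means, where the logarithm is unavoidable \cite{cl}. Wang \emph{et al.} \cite{wtp} sharpened the analysis of SR and introduced continuous rejects. Khair and Komiyama \cite{kk} found an SR schedule that is minimax optimal to first order for a related hardness measure. For general hardness measures the minimax rate has a variational description \cite{kth} and can be approached within a constant factor \cite{kjh}. With three or more arms, no algorithm is optimal on all instances \cite{deg,gold}. These results do not identify the best exponents of a mmWave channel, whose gains are far from arbitrary.

This paper gives two results. Proposition~\ref{p1} strictly improves the bound of \cite{tang} for every channel and every codebook with $L\geq4$. It also replaces $L$ inside the logarithm by the effective number of beams that receive energy, which the algorithm need not know. Proposition~\ref{p2}, the main result, concerns the single-path channel and DFT codebook used in \cite{tang}. It describes all attainable exponents by an explicit formula, with a converse that covers every adaptive algorithm and is tight as $L\to\infty$. On every such channel, the resulting exponent exceeds the true exponents of the algorithms of \cite{tang} and \cite{kk} by a factor $\Omega(\ln L)$.

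\section{System Model and Problem Formulation}
We use the uplink model of \cite{tang}. A single-antenna user sends $N$ pilots of power $P_T$ over a channel that is constant during training. The base station receives each pilot with one of $L$ unit-norm beams, in noise of variance $\sigma^2$. After normalization, a symbol received with beam $l$ is
\begin{equation}
y=h_l+z,\qquad z\sim\mathcal{CN}(0,1),
\end{equation}
and the noise is independent across symbols. Let $\mu_l=|h_l|$, sort these amplitudes as $\mu_{(1)}>\mu_{(2)}\geq\dots\geq\mu_{(L)}$, and let $l_1$ be the best beam. Put $d_j=\mu_{(1)}-\mu_{(j)}$, $d=d_2$, and
\begin{equation}\label{H}
H=\max_{2\leq j\leq L}\frac{j}{2d_j^2},\qquad S=\frac{\|\mu\|^2}{\mu_{(1)}^2}.
\end{equation}
The gaps of \cite{tang} are $\Delta_{(j)}=\sqrt2d_j$, so $H$ is the same as there. The ratio $S\in[1,L]$ is the effective number of beams that receive energy. Also, $\olog(L)=\frac12+\sum_{j=2}^L\frac1j$.

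An algorithm knows $N$. It chooses the beam for each symbol from the earlier observations, possibly at random, and finally outputs a beam. Its exponent is
\begin{equation}
\Ex(\bh)=\liminf_{N\to\infty}-\frac1N\ln\Pr\nolimits_{\bh}\{\text{output}\neq l_1\}.
\end{equation}
Limits in $L$ are always taken after this limit.

Our algorithms estimate $\mu_l$ by the modulus $r_l$ of an average of symbols received with beam $l$, and never compare the phases of different beams. If $\bar z$ is the average of the corresponding $n$ noise terms, then $|r_l-\mu_l|\leq|\bar z|$, and $n|\bar z|^2$ is a unit exponential variable. For fixed $m$ and $E>0$, a sum $\Gamma_m$ of $m$ independent unit exponentials satisfies
\begin{equation}\label{gamma}
\Pr\{\Gamma_m\geq NE\}=e^{-NE+o(N)}.
\end{equation}

Section~\ref{sec3} allows any $\bh$. Section~\ref{sec4} treats one path, with gain $\alpha$ and angle $\phi\in[-\pi/2,\pi/2]$, arriving at a half-wavelength linear array of $L$ antennas with the DFT codebook. Summing a geometric series and removing a known phase from each beam gives
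\begin{equation}\label{path}
h_l=\frac{a\sin\pi x}{L\sin(\pi(x-l)/L)},\qquad l=0,\dots,L-1,
\end{equation}
extended by continuity to integer $x$. Here $|a|^2=L\gamma$, and $\gamma=|\alpha|^2P_T/\sigma^2$ is the SNR per antenna. The position $x$ is an affine function of $\sin\phi$ and covers the circle $\mathbb R/L\mathbb Z$. Distances between beams and positions are measured on this circle. The \emph{offset} of the path is $\delta=|x-l_1|\in[0,1/2)$.

We write $\Ex(\gamma,\delta)$ for the infimum of $\Ex(\bh)$ over the channels \eqref{path} with SNR $\gamma$ and offset $\delta$. These channels all have the same sorted amplitudes. Taking the infimum prevents an algorithm from gaining by favoring one beam in advance.

\section{A Contrast-Based Training Algorithm and Performance Analysis}\label{sec3}
We first prove two lemmas, which suggest the discarding rules of the algorithm. For a set $\mathcal A$ of beams with largest and smallest estimates $r_{\max}$ and $r_{\min}$, define the \emph{contrast}
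\begin{equation}
\chi=\frac{r_{\max}-r_{\min}}{\sqrt{r_{\max}^2+r_{\min}^2}}.
\end{equation}
Let $\psi_1=1$ and, for $k\geq2$,
\begin{equation}
\psi_k=\max_{1\leq m<k}\frac1{m+1}\sum_{j=k-m+1}^kj,\qquad
\Psi_k=\sum_{j=1}^k\frac1{\psi_j}.
\end{equation}
The sequence $\psi_k$ is nondecreasing and starts with $1,1,\frac53,\frac73,3$. The choices $m=1$ and $m=\lfloor\sqrt k\rfloor$ give $\psi_k\geq k/2$ and $\psi_k\geq k-O(\sqrt k)$. Hence $\Psi_k\leq\ln k+O(1)$.

\begin{lemma}\label{weak}
Let $\mathcal A$ consist of $k\geq2$ beams with positive estimates. If $l_1\in\mathcal A$ has the smallest estimate in $\mathcal A$, then
\[
\|r-\mu\|\geq\chi\mu_{(1)}\quad\text{and}\quad\|r-\mu\|^2\geq\psi_k/(2H).
\]
\end{lemma}
\begin{proof}
Let $\epsilon=r-\mu$ and let $r_l=r_{\max}$. Then
\begin{align*}
r_{\min}\epsilon_l-r_{\max}\epsilon_{l_1}&=r_{\max}\mu_{(1)}-r_{\min}\mu_l\\
&\geq(r_{\max}-r_{\min})\mu_{(1)},
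\end{align*}
and Cauchy--Schwarz gives the first claim. Next let $l$ have the $j$-th largest true amplitude in $\mathcal A$, with $j\geq2$. Then $\epsilon_l-\epsilon_{l_1}\geq d_j$, so
\[
\frac{\epsilon_{l_1}^2}{m}+\epsilon_l^2\geq\frac{d_j^2}{m+1}\geq\frac{j}{2H(m+1)}.
\]
Summing over $j=k-m+1,\dots,k$ gives the second claim.
\end{proof}

The second inequality bounds the joint rejection cost studied in \cite{wtp,kk}. The first one uses the nonnegativity of amplitudes, and it yields a test that needs no knowledge of the signal level. The next lemma will show that two fifths of the budget can be given to this test without losing the guarantee of \cite{tang}.

\begin{lemma}\label{budget}
For $L\geq4$ and $\ell=\olog(L)$,
\[
\Sigma:=\sum_{j=1}^L\Big(\frac1{2\ell\psi_j}-\frac2{5L}\Big)_+<\frac35.
\]
\end{lemma}
\begin{proof}
Put $v=2/(5L)$. If $\ell\leq5/2$, then $1/(2\ell\psi_j)$ and $v$ are both at most $1/(\ell\max\{j,2\})$, strictly so for $j=3$. These bounds sum to one, so $\Sigma+Lv<1$.

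If $\ell>5/2$, then $L\geq11$ and $L\geq4\ell$. The first five terms are then positive, and their sum is less than $1.681/\ell-5v$. For $j\geq6$, the choice $m=5$ gives $\psi_j\geq\frac56(j-2)$. By convexity, the remaining terms sum to at most
\[
\int_{7/2}^\infty\Big(\frac3{5\ell t}-v\Big)_+dt=\frac3{5\ell}\Big(\ln\frac{3L}{7\ell}-1\Big)+\frac72v.
\]
Since $\ln(7\ell/3)>1.763$, we get $\Sigma<\frac3{5\ell}(\ln L+0.04)$. Finally, $\ell>\ln L+0.07$.
\end{proof}

Algorithm~\ref{a1} samples the active beams in rounds. It discards the weakest one when the contrast is large, by rule (C), or when a deadline passes, by rule (D). Early discarding with a recomputed schedule is the idea of continuous rejects \cite{wtp}, and balancing deadlines against the joint rejection cost follows \cite{kk}. What we add is the contrast test and the delay of all deadlines.

\begin{algorithm}[t]
\caption{Contrast-based beam training}\label{a1}
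\textbf{Initialize:} Let $\mathcal A$ contain all beams and receive one symbol with each. Set $n=1$ and $B=N$.

\textbf{While} $k=|\mathcal A|\geq2$, compute $r_l$ from the $n$ symbols of each $l\in\mathcal A$ and test the following rules.
\begin{itemize}
\item[(C)] $\chi\geq\rho_n:=\sqrt{N/(3Ln)}$.
\item[(D)] At least $2N/5$ symbols have been used in total, and $n+1>B/(\psi_k\Psi_k)$.
\end{itemize}
If either holds, discard the beam with the smallest estimate and decrease $B$ by $n$. Otherwise take a \emph{round}: receive one symbol with each beam of $\mathcal A$ and increase $n$ by one.

\textbf{Output:} The remaining beam.
\end{algorithm}

The number of symbols used is always $N-B+kn$. Call the first moment at which it reaches $2N/5$ the \emph{switch}. For $N\geq2L$ the budget is respected: a round after the switch requires $k(n+1)\leq kB/(\psi_k\Psi_k)\leq B$.

\begin{proposition}\label{p1}
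There is an absolute constant $C$ such that, for $L\geq4$ and every $\bh$ with a unique best beam, Algorithm~\ref{a1} satisfies
\begin{equation}\label{main1}
\Ex(\bh)\geq\frac1{\Lambda H}
\end{equation}
with each of the following values of $\Lambda$:
\begin{itemize}
\item[(a)] a number $\Lambda_L<4\olog(L)$ that depends only on $L$;
\item[(b)] $\frac{10}3\ln S+C$;
\item[(c)] $6+C(S/L)^{1/5}$, if $\mu_{(3)}\leq\mu_{(1)}/2$ and $S\leq L/C$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $\Lambda\geq6$ and $0<E<1/(\Lambda H)$, and let $N$ be large. Draw $N$ symbols for every beam in advance, and let $r(n)$ be the vector of estimates from the first $n$ of them. By \eqref{gamma} and a union bound, the event
\begin{equation}\label{good}
n\|r(n)-\mu\|^2<NE\quad\text{for all }n\leq N
\end{equation}
fails with probability at most $e^{-NE+o(N)}$. It suffices to show that $l_1$ is never discarded on this event.

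\emph{The two rules.} Since $1/H\leq2d_L^2/L\leq2\mu_{(1)}^2/L$, we have $E<\mu_{(1)}^2/(3L)$. Thus \eqref{good} gives
\begin{equation}\label{small}
\|r(n)-\mu\|<\rho_n\mu_{(1)}.
\end{equation}
By Lemma~\ref{weak}, rule (C) never discards $l_1$. If (D) applies while
\begin{equation}\label{safe}
B/\Psi_k\geq2N/\Lambda,
\end{equation}
then $n\psi_k>2N/\Lambda-\psi_L\geq2HNE$. By Lemma~\ref{weak} and \eqref{good}, it does not discard $l_1$ either. So we only need \eqref{safe} from the switch onward, if the switch occurs.

\emph{An invariant.} Put $a_j=2N/(\Lambda\psi_j)$. The inequality
\begin{equation}\label{inv}
\sum_{j=1}^k\max\{a_j,n\}\leq B
\end{equation}
implies \eqref{safe}. A discard preserves it, since the left side drops by at least $n$. A round after the switch also preserves it, since then both $a_j$ and $n+1$ are at most $B/(\psi_j\Psi_k)$ for all $j\leq k$, and these bounds sum to $B$. At the switch, $n\geq2N/(5L)$ and $B-kn\geq3N/5-L$. Hence \eqref{inv} holds from then on if the value of $k$ at the switch satisfies
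\begin{equation}\label{start}
\sum_{j=1}^k\Big(a_j-\frac{2N}{5L}\Big)_+\leq\frac{3N}5-L.
\end{equation}

\emph{Part (a).} We have $4\olog(L)\geq19/3>6$. By Lemma~\ref{budget} and continuity, there is $\Lambda_L\in[6,4\olog(L))$ for which \eqref{start} holds for all $k\leq L$ and all large $N$.

\emph{Part (b).} Suppose a round is taken before the switch with $\rho_n<1$. Then $l_1$ is active and $\chi<\rho_n$, so $2r_{\min}>(1-\rho_n^2)r_{\max}$. By \eqref{small}, $r_{\max}>(1-\rho_n)\mu_{(1)}$ and $\|r\|\leq2\sqrt S\mu_{(1)}$. Since $kr_{\min}^2\leq\|r\|^2$, it follows that
\begin{equation}\label{count}
k\leq16S/(1-\rho_n)^4.
\end{equation}
The round that causes the switch has $n\geq2N/(5L)-1$, and so $\rho_n\leq0.92$. Thus $\Psi_k\leq\ln S+O(1)$ at the switch. For large $C$, the value in (b) is at least $\max\{6,\frac{10}3\Psi_k+1\}$. Then $\sum_{j\leq k}a_j\leq\frac35N(1-1/\Lambda)$, which gives \eqref{start}.

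\emph{Part (c).} Let $\varepsilon=(S/L)^{1/5}$, and consider the rounds before the switch that have $k\geq3$. None has $\rho_n\leq1/8$. Otherwise \eqref{small} would give $r_{\min}/r_{\max}<5/7$, so $\chi^2>2/37$ and (C) would apply. There are therefore at most $64N/(3L)$ such rounds. Those with $\rho_n>1-\varepsilon$ use at most $N/(3(1-\varepsilon)^2)$ symbols in total. By \eqref{count}, each of the others uses at most $16S/\varepsilon^4=16\varepsilon L$. The total is at most $(1/3+O(\varepsilon))N$, which is below $2N/5$ when $S\leq L/C$. So all but two beams are discarded before the switch, leaving $B\geq(2/3-O(\varepsilon))N$. As $\Psi_2=2$, this is \eqref{safe} with $\Lambda=6+C\varepsilon$.
\end{proof}

By Lemma~\ref{pattern} below, the channels \eqref{path} have $S\leq\pi^2/4$ and $\mu_{(3)}\leq\mu_{(1)}/2$. On all of them, Algorithm~\ref{a1} therefore attains $\Lambda=6+O(L^{-1/5})$ in place of $4\olog(L)$. Corollary~\ref{cor} will show that $6$ cannot be lowered.

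\section{Optimal Training for the Single-Path Channel and Performance Analysis}\label{sec4}
We now restrict attention to \eqref{path}, with $L\geq4$. We prove three lemmas, then give the algorithm and the main result, and finally compare with fixed schedules. Throughout,
\begin{equation}
\theta=\frac{\pi}{2L},\qquad\lambda=\frac1{L\sin^2\theta}\geq\frac{4L}{\pi^2}.
\end{equation}
The number $\lambda\sim4L/\pi^2$ is the beamforming gain at the crossover point of two adjacent beams.

\begin{lemma}\label{pattern}
Every channel \eqref{path} has the following properties.
\begin{itemize}
\item[(i)] $\|\mu\|^2=L\gamma$ and $\frac12(\mu_{(1)}+\mu_{(2)})\leq\sqrt{\lambda\gamma}\leq\mu_{(1)}$.
\item[(ii)] A neighbor $l_2$ of $l_1$ is second best, and $\mu_{(3)}\leq\mu_{(1)}/2$.
\item[(iii)] $\mu_l^2\leq L\gamma/(2|l-l_1|-1)^2$ for $l\neq l_1$. For integers $J\geq1$, $\sum_{|l-l_1|>J}\mu_l^2\leq L\gamma/(2J)$.
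\end{itemize}
\end{lemma}
\begin{proof}
The DFT is unitary, so $\|\mu\|^2=L\gamma$. We have $\mu_l=\sqrt{L\gamma}|D(x-l)|$, where
\[
D(t)=\frac{\sin\pi t}{L\sin(\pi t/L)}=\frac1L\sum_m\cos\frac{2\pi mt}L
\]
and $m$ runs from $-(L-1)/2$ to $(L-1)/2$ in unit steps. By \eqref{path}, $\mu_l$ is nonincreasing in $|x-l|$, and the three smallest distances are $\delta$, $1-\delta$ and $1+\delta$. The cosine sum shows that $D$ decreases on $[0,1]$, and that
\[
D(\delta)+D(1-\delta)=\frac2L\sum_m\cos\frac{\pi m}L\cos\frac{\pi m(1-2\delta)}L
\]
is at most $2D(1/2)$. Since $LD(1/2)^2=\lambda$, this proves (i). Part (ii) follows from
\[
\sin\frac{\pi(1+\delta)}L\geq\sin\frac{3\pi\delta}L\geq2\sin\frac{\pi\delta}L.
\]
For (iii), use $|D(t)|\leq1/(2|t|)$ on $|t|\leq L/2$, and then $2\sum_{i>J}(2i-1)^{-2}\leq\sum_{i>J}1/(2i(i-1))=1/(2J)$.
\end{proof}

The next lemma shows that a path at the crossover point is close, on every beam, to the paths on both sides of it. Put $\varphi_l=\pi(1/2-l)/L$ and $\beta_l=\sin^2\theta/\sin^2\varphi_l\leq1$.

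\begin{lemma}\label{mid}
Let $\bh^+$ and $\bh^-$ be the channels \eqref{path} with $a=\sqrt{L\gamma}$ and with $x=\delta$ and $x=1-\delta$, respectively. There is a vector $\bg$ such that, for all $l$,
\[
|g_l|^2\leq\beta_l\lambda\gamma,\qquad|h_l^\pm-g_l|^2\leq\beta_ld^2/4.
\]
\end{lemma}
\begin{proof}
Let $\bar\mu=(\mu_{(1)}+\mu_{(2)})/2$ and $g_l=\bar\mu\sin\theta/\sin\varphi_l$. The first claim is Lemma~\ref{pattern}(i). For the second, we may assume $\delta>0$ by continuity. Put $\omega=\pi(1/2-\delta)/L$, $A=\sqrt{\gamma/L}\sin\pi\delta$ and $Q=\sin^2\theta-\sin^2\omega>0$. Then $h_l^\pm=A/\sin(\varphi_l\mp\omega)$, and
\[
\bar\mu=\frac{A\sin\theta\cos\omega}Q,\qquad\frac d2=\frac{A\cos\theta\sin\omega}Q.
\]
Subtraction gives $h_l^+-g_l=\frac d2\cdot\frac{\sin\theta}{\sin\varphi_l}\cdot\frac XY$, where
\begin{align*}
X&=\sin^2\theta\cos\omega\cos\varphi_l-\cos^2\theta\sin\omega\sin\varphi_l,\\
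Y&=\sin\theta\cos\theta\sin(\varphi_l-\omega).
\end{align*}
Expanding, $Y^2-X^2=Q(\sin^2\varphi_l-\sin^2\theta)\geq0$. Replacing $\varphi_l$ by $-\varphi_l$ gives the claim for $\bh^-$.
\end{proof}

The third lemma is a standard change of measure, in a form similar to the lower bound of \cite{kth}. Let $N_l$ be the number of symbols received with beam $l$.

\begin{lemma}\label{com}
Fix an algorithm and $\bg\in\mathbb C^L$, and write $I_w(\bh)=\sum_lw_l|h_l-g_l|^2$.
\begin{itemize}
\item[(i)] Along a sequence of budgets, let $A_N$ be events determined by the run, with $\Pr_{\bg}(A_N)\geq N^{-O(1)}$ and with $N_l\leq(w_l+o(1))N$ on $A_N$ for all $l$. Then $\Pr_{\bh}(A_N)\geq e^{-NI_w(\bh)-o(N)}$.
\item[(ii)] There are a probability vector $w$ and a beam $l^\circ$ such that $\Ex(\bh)\leq I_w(\bh)$ for every $\bh$ whose best beam is not $l^\circ$.
\end{itemize}
\end{lemma}
\begin{proof}
Under $\bg$, the log-likelihood ratio of $\bh$ to $\bg$ equals $M_N-\sum_lN_l|h_l-g_l|^2$. Here $M_N$ is a martingale with conditionally Gaussian increments of bounded variance. Thus $\Pr_{\bg}\{M_N<-N^{2/3}\}\leq e^{-\Omega(N^{1/3})}$. Changing measure on $A_N\cap\{M_N\geq-N^{2/3}\}$ proves (i).

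For (ii), let $A_N$ be the event that the counts and the output take their most likely joint value under $\bg$. Its probability is at least $1/(L(N+1)^L)$. Along a subsequence, this output is a fixed beam $l^\circ$ and these counts divided by $N$ converge. Increase the limit to a probability vector $w$ and apply (i).
\end{proof}

Call $G:(0,\infty)\to[0,\infty)$ a \emph{profile} if $G(s)\leq s$ for all $s$. It specifies the exponent with which a path of SNR $s$ is to be located. Let $c_G(\gamma)$ be the largest $c\in[0,1]$ such that
\begin{equation}\label{cG}
G(s)\leq(1-c)s+c\lambda\gamma\quad\text{for all }s>0.
\end{equation}
The values of $c$ that satisfy \eqref{cG} form a closed interval containing $0$. Define
\begin{equation}\label{EG}
E_G(\gamma,\delta)=\min\big\{G(\gamma),\ c_G(\gamma)d^2/4\big\}.
\end{equation}

The formula can be read as follows. Suppose the data suggest a path of SNR $\gamma$ near a crossover point. An algorithm that spends a fraction $c$ of its budget on the two beams there separates them with exponent $cd^2/4$. But the true path may lie elsewhere and have SNR $s$. Noise then hides it from a sweep of the remaining budget at cost $(1-c)s$, and imitates the two strong beams at cost $c\lambda\gamma$. Condition \eqref{cG} requires the total cost to be at least $G(s)$.

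Algorithm~\ref{a2} enforces this condition on the observed data. Each cycle sweeps the codebook and measures a shortlist again, as in \cite{otss}. It then compares two adjacent beams, in a \emph{duel}, for as long as their observed strength justifies it. The parameters are
\[
\eta=1/\lfloor L^{1/12}/6\rfloor,\qquad\tau=\eta^2,\qquad K=\lceil L^{2/3}\rceil,
\]
and $L$ is large enough that $\eta\leq1/10$. Time is measured as a fraction of $N$. A \emph{batch} of time $t$ consists of $\lfloor tN\rfloor$ symbols on one beam. To \emph{pool} batches of a beam is to average their complex means with weights proportional to their times. Time given to a set of beams is divided equally, and each step uses only its own symbols unless stated otherwise.

\begin{algorithm}[t]
\caption{Beam training with profile $G$}\label{a2}
\textbf{While} the elapsed time is at most $1-4\eta$, run a cycle.
\begin{enumerate}
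\item \emph{Sweep.} Give time $\tau$ to the whole codebook, and let
\[
\cW_k=\Big\{l:\sum\nolimits_{|j-l|\leq k}r_j^2>\eta\|r\|^2\Big\}.
\]
If $\cW_K$ is empty, end the cycle.
\item \emph{Locate.} Give time $\eta\tau$ to $\cW_{2K}$, and let $\hat l$ have the largest estimate. If $\hat l\notin\cW_K$, end the cycle. Otherwise pair $\hat l$ with the neighbor that has the larger estimate.
\item \emph{Duel.} Give time to the pair in steps of $\eta\tau$. After each step, let $u$ be the time of this duel so far, and let $R$ be the smaller of its two pooled estimates. Continue if and only if $u<\tau/\eta$ and, for all $s>0$,
\begin{equation}\label{test}
(\tau+u)G(s)\leq\tau s+uR^2/(1-\eta)^2.
\end{equation}
\end{enumerate}
\textbf{Select:} Give time $\eta$ to the union of the pairs, and let $\mathcal P$ consist of the two beams with the largest estimates. (If there were no duels, output any beam.)

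\textbf{Output:} Give time $\eta$ to $\mathcal P$. Pool these batches with those of all duels on the pair $\mathcal P$, and output the beam with the larger estimate.
\end{algorithm}

A cycle lasts between $\eta^2$ and $2\eta$. The cycles therefore take a total time in $(1-4\eta,1-2\eta]$, and the budget is respected. Double counting gives $|\cW_{2K}|\leq(4K+1)/\eta\leq5K/\eta$. Also,
\begin{equation}\label{nest}
l\in\cW_k,\ |l'-l|\leq i\ \Longrightarrow\ l'\in\cW_{k+i}.
\end{equation}
In particular, both neighbors of a beam in $\cW_K$ are measured in step 2.

\begin{proposition}\label{p2}
There is an absolute constant $C$ such that the following hold for all sufficiently large $L$.
\begin{itemize}
\item[(a)] For every profile $G$, Algorithm~\ref{a2} satisfies
\[
\Ex(\gamma,\delta)\geq(1-CL^{-1/12})E_G(\gamma,\delta)\quad\text{for all }\gamma,\delta.
\]
\item[(b)] For every algorithm, there is a profile $G$ such that
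\[
\Ex(\gamma,\delta)\leq(1+CL^{-1/2})E_G(\gamma,\delta)\quad\text{for all }\gamma,\delta.
\]
\end{itemize}
\end{proposition}
\begin{proof}[Proof of (a)]
Fix a channel with $E=E_G(\gamma,\delta)>0$, and note that $E\leq G(\gamma)\leq\gamma$. The \emph{cost} of a batch with time $t$ and mean noise $\bar z$ is $t|\bar z|^2$. Let $Z$ be the total cost of the run. The number of batches is bounded, and their times lie in a finite set, independently of $N$. Given the past, each $\lfloor tN\rfloor|\bar z|^2$ is a unit exponential. So by \eqref{gamma} it suffices to show that the output is correct whenever
\begin{equation}\label{Z}
Z<(1-9\eta)E.
\end{equation}
Assume \eqref{Z}. By convexity, an estimate $r_l$ pooled over time $t$ comes from batches of cost at least $t(r_l-\mu_l)^2$. In particular, $|r_l-\mu_l|\leq\sqrt{\gamma/t}$.

\emph{Step 1: accuracy of the estimates.} Call the channel \emph{balanced} if $d^2\leq4\gamma/\eta$. Since $L^{1/3}\geq1296\eta^{-4}$, we have
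\begin{equation}\label{size}
\frac{5K}{\eta^4}\leq\frac\lambda{100},\qquad
\frac2{\sqrt\eta}+\sqrt{\frac2{\eta^3}}\leq\eta\sqrt\lambda.
\end{equation}
A beam measured in step 2 gets time at least $\eta^4/(5K)$. The same is true in the selection step, which involves at most $2/\eta^2$ beams. By \eqref{size} and Lemma~\ref{pattern}(i), these estimates have errors of at most $\mu_{(1)}/10$. By Lemma~\ref{pattern}(ii), whenever $l_1$ is measured in such a step, it ranks above every beam outside $\{l_1,l_2\}$. For a balanced channel so does $l_2$, since then $d\leq\mu_{(1)}/10$.

\emph{Step 2: two kinds of cycles.} Call a cycle a \emph{hit} if it holds a duel and $l_1\in\cW_{2K}$, and a \emph{miss} otherwise. In a hit, Step 1 gives $\hat l\in\{l_1,l_2\}$. The pair then contains $l_1$, and it equals $\{l_1,l_2\}$ if the channel is balanced.

In a miss, $l_1\notin\cW_{K-1}$. Otherwise $l_1$ and $l_2$ would lie in $\cW_K$, one of them would be $\hat l$, and the cycle would be a hit. If a miss holds a duel, then $\hat l\in\cW_K$ and $l_1\notin\cW_{2K}$. By \eqref{nest}, both beams of the pair are then at distance at least $K$ from $l_1$. By Lemma~\ref{pattern}(iii), their squared amplitudes are at most $L\gamma/K^2\leq\eta^3\gamma$.

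\emph{Step 3: a miss of length $t$ costs at least $(1-5\eta)tE$.} In the sweep, split $\langle r,\mu\rangle$ into the beams within distance $K-1$ of $l_1$ and the others. Since $l_1\notin\cW_{K-1}$, Lemma~\ref{pattern}(iii) gives
\[
\frac{\langle r,\mu\rangle}{\|r\|\|\mu\|}\leq\sqrt\eta+\frac1{\sqrt{2K-2}}\leq\sqrt{2\eta}.
\]
Hence $\|r-\mu\|^2\geq(1-2\eta)L\gamma$, and the sweep costs at least $(1-2\eta)\tau\gamma$.

Let $u$ and $R$ be the values at the last step after which the duel continued, with $u=R=0$ if there is no such step. The duel costs at least
\begin{align*}
u\big(R-\sqrt{\eta^3\gamma}\big)_+^2&\geq(1-\eta)uR^2-u\eta^2\gamma\\
&\geq(1-\eta)uR^2-\eta\tau\gamma.
\end{align*}
Here we used $(R-y)_+^2\geq(1-\eta)R^2-y^2/\eta$ and $u\leq\tau/\eta$. By \eqref{test} with $s=\gamma$, which also holds when $u=0$, the cycle costs at least
\[
(1-3\eta)\Big(\tau\gamma+\frac{uR^2}{(1-\eta)^2}\Big)\geq(1-3\eta)(\tau+u)G(\gamma).
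\]
The claim follows, since $t\leq\tau+u+2\eta\tau\leq(1+2\eta)(\tau+u)$.

\emph{Step 4: the final comparison.} If all cycles were misses, Step 3 would give $Z\geq(1-5\eta)(1-4\eta)E$, contrary to \eqref{Z}. So there is a hit. By Step 1, $\mathcal P$ contains $l_1$, and $\mathcal P=\{l_1,l_2\}$ if the channel is balanced. Let $U\geq\eta$ be the total time pooled for the output. None of these batches belongs to a miss.

Suppose the output is wrong. The absolute errors of the two final estimates then add up to at least $d$, so the pooled batches cost at least $\frac U2\cdot\frac{d^2}2=Ud^2/4$. Since $Z<\gamma$, the channel must be balanced. Then \eqref{size} shows that, throughout every hit,
\[
R\geq\mu_{(1)}-d-\sqrt{2\gamma/\eta^3}\geq(1-\eta)\sqrt{\lambda\gamma}.
\]
By \eqref{cG}, the test \eqref{test} is passed whenever $u/(\tau+u)\leq c_G(\gamma)$. The duel therefore ends with $u/(\tau+u)>c_G(\gamma)$ or with $u/(\tau+u)=1/(1+\eta)$. The hit has length $t\leq(1+\eta)(\tau+u)$, so in both cases $u\geq(1-2\eta)c_G(\gamma)t$.

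All these duels are pooled for the output. Hence $Ud^2/4$ is at least $(1-2\eta)E$ times the total length of the hits. Adding the cost of the misses gives $Z\geq(1-5\eta)(1-4\eta)E$, again contrary to \eqref{Z}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $J=\lceil\sqrt L\rceil$ and define
\[
\kappa=\frac{L(1+1/(2J))}{L-4J-2},\qquad G(s)=\frac1\kappa\sup_{\delta'}\Ex(s,\delta').
\]
Then $\kappa=1+O(L^{-1/2})$. For given $s$ and $\delta'$, let $\bh^{(k)}$ be the channel \eqref{path} with $a=\sqrt{Ls}$ and $x=k+\delta'$. Its best beam is $k$, and $|h_l^{(k)}|$ depends only on $k-l$ modulo $L$.

Apply Lemma~\ref{com}(ii) with $\bg=0$, and average over the $L-1$ channels $\bh^{(k)}$ with $k\neq l^\circ$. Since $\sum_k|h_l^{(k)}|^2=Ls$, we get $\Ex(s,\delta')\leq Ls/(L-1)\leq\kappa s$. So $G$ is a profile.

Now fix $\gamma$ and $\delta$. Apply Lemma~\ref{com}(ii) with the vector $\bg$ of Lemma~\ref{mid}, obtaining a new pair $w,l^\circ$. Put $c=\sum_lw_l\beta_l\in[0,1]$. At least one of $\bh^+$ and $\bh^-$ has a best beam other than $l^\circ$, so
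\begin{equation}\label{near}
\Ex(\gamma,\delta)\leq cd^2/4.
\end{equation}

The same $w$ must also protect against distant paths. Let $F$ be the set of beams $k\neq l^\circ$ at distance more than $2J$ from beam $0$, so that $|F|\geq L-4J-2$. For any $s$ and $\delta'$, put $p_l=\sum_{k\in F}|h_l^{(k)}|^2/(Ls)\leq1$. If $l$ is within distance $J$ of $0$, then $p_l\leq1/(2J)$ by Lemma~\ref{pattern}(iii). Otherwise $\beta_l\leq\pi^2/(4J+2)^2\leq1/(2J)$. In both cases,
\[
p_l\leq1+1/(2J)-\beta_l.
\]
Average the bound of Lemma~\ref{com}(ii) over the channels $\pm\bh^{(k)}$ with $k\in F$. The cross terms cancel, and
\begin{align*}
\Ex(s,\delta')&\leq\sum_lw_l|g_l|^2+\frac{Ls}{|F|}\sum_lw_lp_l\\
&\leq c\lambda\gamma+(\kappa-c)s.
\end{align*}
Taking the supremum over $\delta'$ and dividing by $\kappa$ shows that $c/\kappa$ satisfies \eqref{cG}. Hence $c\leq\kappa c_G(\gamma)$. Together with \eqref{near} and $\Ex(\gamma,\delta)\leq\kappa G(\gamma)$, this gives $\Ex(\gamma,\delta)\leq\kappa E_G(\gamma,\delta)$.
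\end{proof}

Put $E^\star=\min\{\gamma,d^2/4\}$. By part (b), even an algorithm designed for one pair $(\gamma,\delta)$ has $\Ex(\gamma,\delta)\leq(1+o(1))E^\star$. We now find how much of $E^\star$ a single algorithm can guarantee.

\begin{corollary}\label{cor}
Suppose it is known that $\gamma\in[\gamma_-,\gamma_+]$, and let $q=\min\{1,\lambda\gamma_-/\gamma_+\}$. If $\gamma$ is unrestricted, let $q=0$. Consider guarantees that hold for all such $\gamma$ and all $\delta$. Then, uniformly in the range as $L\to\infty$:
\begin{itemize}
\item[(i)] the best $v$ in $\Ex\geq vE^\star$ is $1/(2-q)+o(1)$;
\item[(ii)] the best $\Lambda$ in $\Ex\geq1/(\Lambda H)$ is $\max\{4,6-4q\}+o(1)$.
\end{itemize}
\end{corollary}
\begin{proof}
By Proposition~\ref{p2}, we may optimize $E_G$ over profiles. For $b,c>0$, a profile with $G(\gamma)\geq b\gamma$ and $c_G(\gamma)\geq c$ on the range exists if and only if
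\begin{equation}\label{region}
b\leq1,\qquad c\leq1,\qquad b+(1-q)c\leq1.
\end{equation}
Necessity follows from \eqref{cG} with $s=\gamma_+$ and $\gamma=\gamma_-$, or with $s\to\infty$ if $\gamma$ is unrestricted. For sufficiency, take $G(s)=bs$ on the range and $G(s)=0$ outside it.

At $\delta=0$ we have $E^\star=\gamma$ and $1/H=2\gamma$. For $\delta$ close to $1/2$ we have $E^\star=d^2/4$ and $1/H=d^2$. For all $\delta$ we have $1/H\leq\min\{2\gamma,d^2\}$. So (i) corresponds exactly to $(b,c)=(v,v)$, and (ii) to $(b,c)=(2/\Lambda,4/\Lambda)$. Substituting in \eqref{region} gives the two values.
\end{proof}

Part (ii) with $q=0$ shows that the constant $6$ of Algorithm~\ref{a1} is optimal. By part (i), one algorithm attains $(1-o(1))E^\star$ everywhere if and only if
\begin{equation}
\gamma_+/\gamma_-\leq(4/\pi^2+o(1))L.
\end{equation}
With no knowledge of the SNR, the profile $G(s)=s/2$ attains $(1/2-o(1))E^\star$, and the factor $1/2$ is optimal.

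We finally compare with SR under any fixed schedule. Suppose its first and last discards occur after about $\nu_1N$ and $\nu_2N$ symbols per active beam. Then
\begin{equation}\label{fixed}
\Ex(\bh)\leq\min\{\nu_1L\gamma,\ \nu_2d^2/2\}.
\end{equation}
Both bounds follow from Lemma~\ref{com}(i). For the first, obtain $\bg$ from $\bh$ by setting the entry $l_1$ to zero. That beam is then discarded first with probability at least $1/L-o(1)$. For the second, replace the two largest amplitudes by their mean and keep the phases. By symmetry, $l_1$ then loses with probability at least $1/2$.

The schedule of \cite{tang} has $\nu_1=1/(L\olog(L))$ and $\nu_2=1/(2\olog(L))$, so its true exponent is at most $E^\star/\olog(L)$. The schedule of \cite{kk} has $\nu_1=2L/((L-1)^2D_L)$ and $\nu_2=4/D_L$, where $D_L=4+2\sum_{j<L}(j^{-1}+j^{-2})$. Its true exponent is thus at most $4E^\star/\ln L$. Algorithm~\ref{a2} with $G(s)=s/2$ exceeds both by a factor $\Omega(\ln L)$ on every single-path channel. Moreover, $(L-2)\nu_1+2\nu_2\leq1$, so no fixed schedule guarantees more than $\frac{L}{2L-2}E^\star$ at all offsets. This remains true when the SNR is known, in which case Algorithm~\ref{a2} attains $(1-o(1))E^\star$.

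\section{Numerical Example}
The simulation in \cite{tang} uses $L=64$ and $\phi=0.47$, which gives $\delta\approx0.492$. We evaluate the exponents for this array in the nearby limit $\delta\to1/2$, with $\gamma$ fixed. The values come from the formulas above and are not simulated.

In this limit $1/H=d^2\to0$. Algorithm~\ref{a1} discards nothing while $n<N/(3L)$, and afterwards \eqref{good} makes all estimation errors tend to zero. So the two best beams are the last two to survive. Let $t_j$ be the limit of $\mu_{(j)}/\mu_{(1)}$. For $j\geq3$ these are the numbers $\sin\theta/\sin((2i+1)\theta)$, $i=1,\dots,31$, each taken twice. By rule (C), the other beams use at most a fraction $W+o(1)$ of the budget, where
\[
W=\frac1{3L}\sum_{j=3}^L\frac{1+t_j^2}{(1-t_j)^2}\approx0.376.
\]
Thus \eqref{safe} holds at $k=2$ for every $\Lambda>4/(1-W)\approx6.41$. Table~\ref{tab} compares this value with \eqref{fixed}. The exponent of Algorithm~\ref{a1} is at least $2.6$ times the true exponent of the algorithm of \cite{tang}.

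\begin{table}[t]
\caption{Limiting values for $L=64$ as $\delta\to1/2$ (smaller is better)}\label{tab}
\centering
\begin{tabular}{lr}
\hline
Algorithm & $1/(H\Ex)$\\
\hline
Exhaustive search \cite{liu} & $128$\\
SR as in \cite{tang} & $\geq16.9$\\
SR with the schedule of \cite{kk} & $\geq8.3$\\
Algorithm~\ref{a1} & $\leq6.5$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
A contrast test improves the guarantee of successive rejects on every channel with at least four beams, and it removes the factor $\log L$ when few beams receive energy. For a single path and the DFT codebook, the best guarantee in terms of $H$ is $(1+o(1))/(6H)$, and the formula \eqref{EG} describes all attainable exponents to first order in $L$. An unknown SNR costs nothing up to a dynamic range of $4L/\pi^2$, and at most a factor of two beyond it.

These results concern large budgets and measurements made with codebook beams. Algorithm~\ref{a2} serves to identify the limit, and our error term for it is useful only for arrays far larger than practical ones. Algorithm~\ref{a1} applies at practical sizes, but we do not claim that it improves on \cite{kk} for arbitrary gains. The exact optimum at finite $L$ and the analogue of \eqref{EG} for several paths remain open.

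\end{document}
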